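\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Signal Strength for Separable Penalties in Pseudo-Huber Regression with Gaussian Design and its Attainment by Coefficient Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized robust regression is expected to tolerate gross errors and correlated predictors at the same time. We determine how far both goals can be met by the global minimizer of the pseudo-Huber loss plus a separable penalty. The design is Gaussian with eigenvalues in $[1/2,2]$, the scale of the loss is fixed, tuning is nonrandom, and the only side constraint is a Euclidean ball of radius $r\in[1,\infty]$. We assume $p\ge n^2$ and $n\gtrsim s^4\log p$, where $s$ is the sparsity. For every error distribution whose absolute value has mass on both sides of the scale of the loss, the weakest signal at which some penalty selects the true model is of order $\sqrt{A\log p/n}$. The factor $A$ is explicit and lies between $1$ and $\min(s,r)$. For tail index $\alpha<1$ and $r=\infty$, it is of order $s^{1-\alpha}/(\log s)^{\alpha}$. The lower bound needs no concavity, monotonicity or smoothness of the penalty. It is attained by the smooth coefficient thresholding of Liu et al.\ (2021), with a threshold about $\sqrt s$ times the weakest signal. If the threshold stays below the weakest signal, as that paper assumes, then $A$ must be replaced by at least a multiple of $s$, even for Gaussian errors. For exact hard thresholding and errors with a finite mean, a multiple of $\sqrt s$ suffices.
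\end{abstract}

\noindent\textbf{\textit{Keywords---}} Heavy tails; Lower bound; Nonconvex penalty; Thresholding function; Variable selection.

\section{Introduction}

Variable selection in high dimensions faces two difficulties that are usually studied apart. The first is correlation among predictors. The $\ell_1$ penalty shrinks the active coefficients, and a correlated inactive predictor can explain the resulting residual unless the irrepresentable condition holds (Zhao and Yu, 2006). Penalties that flatten out avoid this (Fan and Li, 2001; Zhang, 2010), and for sub-Gaussian errors their global minimizers are well understood (Zhang and Zhang, 2012). The benchmark for the weakest detectable coefficient is $\sqrt{\log p/n}$ (Wainwright, 2009). The second difficulty is heavy-tailed errors. Here a Lipschitz loss with an $\ell_1$ penalty estimates well without moment conditions (Belloni and Chernozhukov, 2011; Wang, 2013).

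Motivated by imaging data, Liu et al.\ (2021) addressed both difficulties with one optimization problem. They pass each coefficient through a smooth thresholding function, use the pseudo-Huber loss, and add a convex penalty. Their error bounds, based on the landscape method of Mei et al.\ (2018), need no moments of the errors. The constants depend on the threshold, the smoothing parameter and the radius of a constraint ball. Their selection result concerns the hard-thresholded program with sub-Gaussian errors and a cap on the model size. This leaves open how weak a signal the robust program can select, and whether another thresholding function or penalty would do better.

The closest upper bounds do not settle these questions. Fan and Lv (2013) prove sign consistency of global minimizers over a thresholded parameter space, with a cap on the model size and signals much larger than $\sqrt{s\log p/n}$. The oracle results of Fan et al.\ (2014), Loh (2017) and Pan et al.\ (2021) for robust losses concern multi-step or local solutions. In the proportional regime, Agiropoulos (2026) finds that a loss with bounded derivative removes the cost of infinite error variance for estimation. The closest lower bound is that of Zhang et al.\ (2017). It covers nondecreasing separable penalties, and it concerns the prediction error of the worst local minimizer under an ill-conditioned design. We know of no earlier lower bound that separates the \emph{global} minimizers of all separable penalties from the selection benchmark under a well-conditioned design.

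We prove such a bound and show that it is sharp. Throughout, the design is Gaussian and well conditioned, the loss is pseudo-Huber with fixed scale, and tuning is nonrandom. Let $A$ be the index of the error distribution defined in \eqref{A}. Suppose that $p\ge n^2$, that $n\gtrsim s^4\log p$, and that the only side constraint is a Euclidean ball. Then (i) every separable penalty needs signals of order $\sqrt{A\log p/n}$; (ii) smooth coefficient thresholding succeeds at this order if its threshold is set far above the weakest signal; and (iii) with the threshold below the weakest signal, it needs order $\sqrt{s\log p/n}$ however little it is smoothed. Statement (ii) only needs $n\gtrsim s^2\log p$. So does (i), if one asks for failure probability at most $1/(10\sqrt s)$.

The lower bound comes from a conflict between the two goals. To keep a correlated inactive predictor out, the penalty must be nearly flat over a long range of coefficient sizes. Such a penalty makes it cheap to fit the outliers with many large false coefficients. We prove the first statement for arbitrary penalties by following the optimal value as the true signal grows. For the second we use matching pursuit (Mallat and Zhang, 1993). Its success here is a form of the quotient property of Gaussian matrices (Wojtaszczyk, 2010), and the failure that it produces is a failure of null consistency in the sense of Zhang and Zhang (2012).

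Section 2 describes the model and the class of procedures. Section 3 states the lower and upper bounds, and Section 4 evaluates them for several error distributions. Section 5 concludes. The proofs are in the appendices.

\section{Methodology}

Subsection 2.1 defines the selection problem, and Subsection 2.2 places coefficient thresholding within it.

\subsection{Separable Penalties and Exact Selection}

We observe $y=X\bs+\ve$, where $X$ is $n\times p$ with rows $x_i^T$ and columns $X_j$. We write $\|\cdot\|$ for the Euclidean norm and $S$ for the support of $\bs$. The loss is $L(t)=\sqrt{1+t^2}-1$. Any other fixed scale reduces to this one by rescaling the data. Its derivative $\psi=L'$ satisfies $|\psi|\le1$, $0<\psi'\le1$ and $|\psi''|\le1$. Also $|t|-1\le L(t)\le|t|$.

\begin{assumption}\label{as}
(a) The rows $x_i$ are independent $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

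(b) The errors are i.i.d.\ and independent of $X$. For some $\nu>0$, both $\mP(|\ve_1|\le1)\ge\nu$ and $\mP(|\ve_1|\ge1)\ge\nu$.

(c) For given $s\ge1$, $b>0$ and $r\in[1,\infty]$, the vector $\bs$ belongs to
\[
\Theta(s,b,r)=\{\beta:\ \|\beta\|_0\le s,\ \|\beta\|\le r/3,\ |\beta_j|\ge b\text{ whenever }\beta_j\ne0\}.
\]
\end{assumption}

Part (b) requires neither symmetry nor moments, and it holds for every distribution with a positive density. All constants below depend only on $\nu$ unless stated otherwise.

A \emph{procedure} minimizes
\begin{equation}\label{F}
F(\xi)=\frac1n\sum_{i=1}^nL(y_i-x_i^T\xi)+\sum_j\rho(\xi_j)\quad\text{over }\xi\in\cC .
\end{equation}
The penalty $\rho:\mR\to[0,\infty]$ is any even, lower semicontinuous function with $\rho(0)=0$. The set $\cC$ is closed. The pair $(\rho,\cC)$ is nonrandom, but it may depend on $n,p,s,b,r$, on $\Sigma$ and on the error distribution. We call the procedure \emph{admissible} if
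\begin{equation}\label{adm}
\cC\supseteq\{\xi:\ b^2\|\xi\|_0+4\|\xi\|^2\le r^2\}.
\end{equation}
This holds for $\cC=\mR^p$ and for the ball of radius $r$. The procedure \emph{selects} if $F$ attains its minimum on $\cC$ and every minimizer has support $S$.

\subsection{Coefficient Thresholding as a Separable Penalty}

For $\tau,\eta>0$, let $h_\tau(w)=1/2+\arctan(w/\tau)/\pi$ and
\[
g(u)=h_\tau(u-\eta)+h_\tau(-u-\eta),\qquad G(u)=ug(u).
\]
With singleton groups, the estimator of Liu et al.\ (2021) solves
\begin{equation}\label{rct}
\min_\beta\ \frac1n\sum_{i=1}^nL\{y_i-x_i^TG(\beta)\}+\lambda\|\beta\|_1\quad\text{subject to }\|\beta\|\le r,
\end{equation}
where $G$ acts coordinatewise. The function $g$ is even, increases with $|u|$, takes values in $(0,1)$, and is at least $1/2$ for $|u|\ge\eta$. Hence $G$ is an odd increasing bijection, and
\begin{equation}\label{Ginv}
|t|\le|G^{-1}(t)|\le\max(\eta,2|t|).
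\end{equation}
The substitution $\xi=G(\beta)$ preserves supports and turns \eqref{rct} into \eqref{F} with $\rho=\lambda|G^{-1}|$. By \eqref{Ginv}, this procedure is admissible when $\eta\le b$. It is admissible for every $\eta$ if the constraint is written as $\|G(\beta)\|\le r$.

The hard-thresholded program replaces $G(u)$ by $uI(|u|\ge\eta)$. For $\lambda>0$ it is \eqref{F} with $\rho(t)=\infty$ for $0<|t|<\eta$ and $\rho(t)=\lambda|t|$ otherwise. The smooth program has a different limit as $\tau\to0$, namely the penalty
\begin{equation}\label{rho0}
\rho_0(t)=\lambda\max(|t|,\eta)\,I(t\ne0).
\end{equation}
It permits coefficients below $\eta$ and charges $\lambda\eta$ for each. It thus combines an $\ell_0$ charge with an $\ell_1$ slope, much like the penalty of Liu and Wu (2007).

\section{Theoretical Properties}

Subsection 3.1 defines the index $A$ and gives the lower bound. Subsection 3.2 gives the matching guarantee, and Subsection 3.3 treats thresholds below the weakest signal.

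\subsection{Lower Bound for All Separable Penalties}

For $Z\ge1$, define
\[
m(Z)=\mE\min\{\max(|\ve_1|,1),Z\},\qquad\theta(Z)=m(Z)/Z,\qquad\ell(Z)=\log\{e/\theta(Z)\}.
\]
The function $\theta$ is continuous and nonincreasing, with $\theta(1)=1$ and limit $0$. Put
\begin{equation}\label{A}
A=A(s,r)=\sup_{Z\ge1}\ \min\left\{\frac{m(Z)}{\ell(Z)},\ s\,\theta(Z),\ r\sqrt{\frac{\theta(Z)}{\ell(Z)}}\right\}.
\end{equation}
Then $1\le A\le\min(s,r)$. The three terms correspond to three ways of preventing a fit of the errors up to size $Z$: a charge for each variable, a slope, and the ball.

One covariance matrix is enough for the lower bound. Index the predictors by $0,\ldots,p-1$. Let $X_1,\ldots,X_{p-1}$ and $W$ be independent standard Gaussian vectors, and let
\begin{equation}\label{decoy}
X_0=\frac1{2\sqrt s}\sum_{j=1}^sX_j+\frac{\sqrt3}2W .
\end{equation}
The resulting covariance matrix $\Sigma_0$ has unit diagonal and eigenvalues in $[1/2,3/2]$.

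\begin{theorem}\label{lower}
There are constants $c_0,C_0>0$ with the following property. Let Assumption \ref{as} hold with $\Sigma=\Sigma_0$, let $p\ge n^2$, and let $b\le c_0\sqrt{A\log p/n}$. Consider any admissible procedure.
\begin{itemize}
\item[(a)] If $n\ge C_0s^4\log p$, then for some $\bs\in\Theta(s,b,r)$ it selects with probability less than $1/2$.
\item[(b)] If $n\ge C_0s^2\log p$, then for some $\bs\in\Theta(s,b,r)$ it selects with probability less than $1-1/(10\sqrt s)$.
\end{itemize}
\end{theorem}

\begin{remark}
The theorem covers the $\ell_0$, bridge, SCAD and MCP penalties, the elastic net, and hard thresholding. It asks only for the correct support, with no requirement on the accuracy of the estimate.
\end{remark}

\subsection{Statistical Guarantee}

\begin{theorem}\label{upper}
There are constants $D_1,D_2,D_3,C$ with the following property. Let Assumption \ref{as} hold, let $n\ge Cs^2\log p$, and let $b\ge D_3\sqrt{A\log p/n}$. Set
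\[
\lambda=D_1\sqrt{\frac{A\log p}{sn}},\qquad\eta=D_2\sqrt{\frac{As\log p}{n}} .
\]
There is $\tau_0=\tau_0(p,\lambda,\eta)>0$ such that for every $\tau\le\tau_0$, the program \eqref{rct} selects with probability at least $1-C/p$. The same holds with the constraint $\|G(\beta)\|\le r$.
\end{theorem}

Theorems \ref{lower} and \ref{upper} match. When $p\ge n^2$ and $n\gtrsim s^4\log p$, the smallest $b$ for which some admissible procedure selects with probability at least $1/2$, uniformly in $\Sigma$ and $\bs$, satisfies
\[
b\asymp\sqrt{A(s,r)\log p/n}.
\]
The constants are uniform over all error distributions with a given $\nu$. In particular, no other separable penalty improves on the arctangent thresholding function by more than a constant factor.

\begin{remark}
The factor $A$ is a cost of the form \eqref{F} with a ball constraint. It is not an information limit. Suppose that $\cC$ caps the model size at $cn/\log p$. Case 1 in Appendix C, with no slope, then shows that the $\ell_0$ penalty selects for $b\gtrsim\sqrt{\log p/n}$ under every error distribution.
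\end{remark}

\subsection{Thresholds Below the Weakest Signal}

The threshold in Theorem \ref{upper} is about $\sqrt s$ times the critical signal. Assumption 1(c) of Liu et al.\ (2021) instead requires $\eta\le\min_{j\in S}|\bs_j|$. The next theorem shows what this restriction costs.

\begin{theorem}\label{small}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[(a)] There are constants $c_0,C_0>0$ with the following property. Let $\Sigma=\Sigma_0$, $p\ge n^2$, $n\ge C_0s^4\log p$ and $b\le c_0\sqrt{s\log p/n}$. For all $\tau>0$, $\lambda\ge0$ and $0<\eta\le b$, there is $\bs\in\Theta(s,b,r)$ for which \eqref{rct} selects with probability less than $1/2$.
\item[(b)] Suppose that $\mE|\ve_1|\le m_0$. There are $D,C$, depending only on $(\nu,m_0)$, with the following property. Let $n\ge Cs^2\log p$, $\eta=Ds^{1/4}\sqrt{\log p/n}$, $\lambda=D^{1/2}s^{-1/4}\sqrt{\log p/n}$ and $b\ge2\eta$. Then the hard-thresholded program selects with probability at least $1-C/p$.
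\end{itemize}
\end{theorem}

\begin{remark}
For large $s$ there is thus a range of signals in which hard thresholding selects and the smooth program with $\eta\le b$ does not, however small $\tau$ is. The reason is \eqref{rho0}: a false variable can enter the smooth program with a coefficient far below $\eta$. These statements concern exact selection, so they do not contradict the estimation bounds of Liu et al.\ (2021).
\end{remark}

\section{Examples}

\paragraph{Finite mean or Cauchy errors.} We always have $A\le\sup_Zm(Z)\le1+\mE|\ve_1|$. For Cauchy errors, $m(Z)$ and $\ell(Z)$ are both of order $\log(eZ)$. In both cases $A\asymp1$. The large threshold of Theorem \ref{upper} then reaches the benchmark $\sqrt{\log p/n}$, which improves on every threshold below the signal by a factor of order $\sqrt s$.

\paragraph{Tail index $\alpha\in(0,1)$.} Suppose that $\mP(|\ve_1|>t)\asymp t^{-\alpha}$, as for Student or symmetric stable errors. Then $m(Z)\asymp Z^{1-\alpha}$, $\theta(Z)\asymp Z^{-\alpha}$ and $\ell(Z)\asymp\log(eZ)$. The first term in \eqref{A} meets the second at $Z\asymp s\log s$. It meets the third at $Z^{1-\alpha/2}\asymp r\sqrt{\log r}$. For $s,r\ge2$, with constants depending on the error distribution,
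\[
A\asymp\min\left\{\frac{s^{1-\alpha}}{(\log s)^{\alpha}},\ \left(\frac{r^{2-2\alpha}}{\log r}\right)^{1/(2-\alpha)}\right\}.
\]
The second term is absent when $r=\infty$.

\paragraph{Contaminated Gaussian errors.} Let $\ve_1\sim0.9N(0,1)+0.1N(0,\sigma^2)$ with $\sigma\ge1$, which is the type of mixture simulated by Liu et al.\ (2021). Then $m(Z)\asymp\min(Z,\sigma)$, and
\[
A\asymp\min(\sigma,s,r).
\]
Although $\psi$ is bounded, the signal needed grows with the size of the outliers until it reaches $\sqrt{\min(s,r)\log p/n}$. So the radius of the ball is a statistical tuning parameter, and choosing it large has a cost.

\section{Conclusion}

For well-conditioned Gaussian designs and the stated ranges of $(n,p,s)$, we have determined the signal strength that global minimizers of separably penalized pseudo-Huber regression need for exact selection. Coefficient thresholding attains it when its threshold is large. The lower bound does not cover data-driven tuning, group penalties, nonconvex losses, or methods that return a particular local solution. It remains open whether the condition $n\gtrsim s^4\log p$ in Theorem \ref{lower}(a) can be weakened to the condition in part (b).

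\appendix
\section{Properties of the Design and the Loss}

Write $a=\sqrt{\log p/n}$, $I=\{i:|\ve_i|\le1\}$ and
\[
R(h)=\frac1n\sum_iL(\ve_i-x_i^Th),
\]
so that the loss at $\xi$ is $R(\xi-\bs)$. Let $X_I$ consist of the rows in $I$. Unindexed constants $c,C$ may change from line to line. We may assume that $p$ is large. Since $\psi'\le1$,
\begin{equation}\label{smooth}
R(u+h)\le R(u)+\langle\nabla R(u),h\rangle+\|Xh\|^2/(2n).
\end{equation}

\begin{lemma}\label{design}
Let $n\ge C\log p$. There is $c_1>0$ such that the following hold with probability at least $1-C/p$.
\begin{itemize}
\item[(a)] $|I|\ge\nu n/2$, $\|\psi(\ve)\|^2\ge\nu n/4$, $\max_j\|X_j\|^2\le4n$ and $\|\nabla R(0)\|_\infty\le Ca$.
\item[(b)] If $\|h\|_0\le c_1/a^2$, then $c\|h\|\le\|X_Ih\|_1/n\le\|Xh\|/\sqrt n\le C\|h\|$.
\item[(c)] For all $h$, $\|h\|\le C(\|X_Ih\|_1/n+a\|h\|_1)$.
\item[(d)] If $\|u\|_0,\|h\|_0\le c_1/a^2$ and $\|u\|\le1$, then
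\[
R(u+h)-R(u)-\langle\nabla R(u),h\rangle\ge c_1\min(\|h\|^2,\|h\|).
\]
\item[(e)] If $1\le f\le\nu n/8$ and $\|h\|_0\le2f$, then $\|X_Ih\|_1/n\ge e^{-C(1+fa^2)}\|h\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from binomial, $\chi^2$ and Gaussian tail bounds. Condition on $\ve$ from now on.

For a fixed unit vector $h$, both $\|X_Ih\|_1/n$ and $\|Xh\|^2/n$ are within a factor two of their means, except with probability $2e^{-cn}$. The $k$-sparse unit vectors have a $\delta$-net of size at most $(3p/\delta)^k$. A union bound with a small constant $\delta$, and approximation within each support, give (b).

For (c), split $h$ into blocks of size $k=\lfloor c_1/a^2\rfloor$ in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|h\|_1/\sqrt k$. Apply (b) to each block.

For (d), part (b) and the Cauchy--Schwarz inequality give $c'n$ indices $i\in I$ with $|x_i^Th|\ge c'\|h\|$. By (b) and Markov's inequality, at least half of them have $|x_i^Tu|\le C'$. For $|z|\le1+C'$ we have $L(z-v)-L(z)+\psi(z)v\ge c\min(v^2,|v|)$. The other indices contribute nonnegative terms by convexity. Decrease $c_1$ if necessary.

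For (e), let $N=|I|\ge4f$ and $\vartheta\in(0,1)$. For a fixed unit vector $h$, the entries of $X_Ih$ are independent with densities at most one. Hence
\[
\mP(\|X_Ih\|_1\le2\vartheta n)\le(4\vartheta n)^N/N!\le(C\vartheta)^N.
\]
By (a), the map $h\mapsto\|X_Ih\|_1/n$ is $2\sqrt p$-Lipschitz. A net of mesh $\vartheta/(2\sqrt p)$ for the $2f$-sparse unit vectors has size at most $p^{4f}\vartheta^{-N/2}$. The union bound is $e^{4nfa^2}(C\sqrt\vartheta)^N$. This is at most $e^{-n}$ for $\vartheta=e^{-C(1+fa^2)}$ with $C$ large. Finally, sum over $f$.
\end{proof}

\section{Proofs of the Lower Bounds}

We argue by contradiction. In Lemmas \ref{entry} and \ref{cheap} we make the following hypothesis.

\medskip\noindent
(H) We have $\Sigma=\Sigma_0$, $p\ge n^2$, $3/\sqrt n\le b\le a\sqrt s$ and $bs/r\le C_0^{-1/2}$. An admissible procedure selects with probability at least $1-\delta$ for every $\bs\in\Theta(s,b,r)$. Either $\delta=1/2$ and $n\ge C_0s^4\log p$, or $\delta=1/(10\sqrt s)$ and $n\ge C_0s^2\log p$.
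\medskip

Both $b\sqrt s$ and $bs/r$ are small when $C_0$ is large. By \eqref{adm}, all vectors with at most $s+1$ nonzero entries and norm at most $Cbs$ are then feasible. The constants in the two lemmas do not depend on $C_0$ once it is large. Their conclusions are deterministic statements about $\rho$ and $b$, so it is enough to derive them on an event of positive probability. We always work on the event of Lemma \ref{design}.

We use two facts. First, if $\xi_j=0$ and $t>0$, then by \eqref{smooth}, for one choice of sign,
\begin{equation}\label{add}
F(\xi\pm te_j)-F(\xi)\le-t|\nabla_jR(\xi-\bs)|+2t^2+\rho(t).
\end{equation}
Second, suppose that $w$ is independent of a block of at least $p^{1/3}/2$ independent standard Gaussian columns. Then, except with probability $p^{-2}$, some column in the block satisfies
\begin{equation}\label{max}
X_j^Tw\ge\|w\|\sqrt{\log p}/2 .
\end{equation}

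\begin{lemma}\label{entry}
Under (H), there is $t_1\in(0,Cb]$ with $\rho(t_1)\le5bt_1$. Moreover, $b\ge ca$.
\end{lemma}

\begin{proof}
Take $\bs=be_1$. With probability at least $0.99$ we have $|\nabla_1R(0)|\le3/\sqrt n\le b$, and then $|\nabla_1R(-be_1)|\le5b$. If the procedure selects, a minimizer has the form $te_1$ with $t\ne0$. From $F(te_1)\le F(0)$ and Lemma \ref{design}(d),
\[
\rho(t)+c_1\min(t^2,|t|)\le5b|t|.
\]
Take $t_1=|t|$.

Now take $\bs=0$. By \eqref{max} with $w=\psi(\ve)$, some $j$ has $|\nabla_jR(0)|\ge ca$. If zero is a minimizer, then \eqref{add} with $t=t_1$ gives $ca\le2t_1+5b\le Cb$.
\end{proof}

The next lemma is the main step. It shows that correlation forces the penalty to be small throughout a range $\sqrt s$ times as long as the weakest signal.

\begin{lemma}\label{cheap}
Under (H), there is $C_2\ge1$ such that every $M\in[b,b\sqrt s]$ is within distance $C_2b$ of a point $t$ with $\rho(t)\le C_2b^2$.
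\end{lemma}

\begin{proof}
Let $S=\{1,\ldots,s\}$, and let $\one$ be its indicator vector. We use the signals $\bs=M\one$ with $b\le M\le2b\sqrt s$, all on the same $(X,\ve)$. Define
\[
V(M)=\min_{h\in\mR^S}\Big\{R(h)+\sum_{j\in S}\rho(M+h_j)\Big\}.
\]
The minimum is attained almost surely, by coercivity and lower semicontinuity. Choose a minimizer $h(M)$ that is a measurable function of $(X_S,\ve)$ (Rockafellar and Wets, 1998, Theorem 14.37).

\emph{Step 1: feasibility.} By Lemmas \ref{design} and \ref{entry}, $\|\nabla_SR(0)\|\le Cb\sqrt s$. So Lemma \ref{design}(d) gives
\begin{equation}\label{star}
R(h)-R(0)\ge\tfrac12c_1\min(\|h\|^2,\|h\|)-Csb^2\qquad(h\in\mR^S).
\end{equation}
Put $z=M\sqrt s$. By \eqref{smooth} and the Lipschitz property of $L$,
\begin{equation}\label{zero}
V(M)\le R(-M\one)\le R(0)+C\min(z^2,z).
\end{equation}
Hence $\|h(M)\|\le Cz\le Cbs$. The vectors $\xi=M\one+h(M)$ and $\xi\pm t_1e_0$ are therefore feasible. If the procedure selects at $M\one$, then $\xi$ minimizes $F$ over $\cC$.

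\emph{Step 2: the value grows slowly.} Let $v=\psi\{\ve-Xh(M)\}$. It is independent of $W$, so $|W^Tv|/n\le2a\le Cb$ except with probability $2p^{-2}$. If $\xi$ minimizes $F$, then \eqref{add} with $t=t_1$ gives $|X_0^Tv|/n\le Cb$. By \eqref{decoy}, $|\langle\nabla R(h(M)),\one\rangle|\le Cb\sqrt s$. Using the same $\xi$ as a competitor at $M+u$, we obtain from \eqref{smooth}
\[
V(M+u)\le V(M)+Cb\sqrt s\,u+Csu^2\qquad(u\ge0).
\]
Put $d=b/\sqrt s$ and $M_l=b+ld$ for $0\le l\le s$. Call $l$ \emph{good} if
\begin{equation}\label{good}
V(M_{l'})\le V(M_l)+C(l'-l)^2b^2\quad\text{for all }l'>l.
\end{equation}
We have shown that each $l$ is good with probability at least $1-\delta-C/p$. Since $d\le b$, it suffices to prove the lemma at the points $M_l$.

\emph{Step 3: the case $\delta=1/(10\sqrt s)$.} The expected number of indices that are not good is at most $\sqrt s/4$. With probability at least $3/4$ there are at most $\sqrt s$ of them. The first good index is then at most $\sqrt s$. For $l\le\sqrt s$ we have $M_l\le2b$, so \eqref{zero} gives $V(M_l)\le R(0)+Csb^2$.

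Chain \eqref{good} along consecutive good indices. The squared gaps sum to at most $4s$, so $V(M_l)\le R(0)+Csb^2$ for every $l$. By \eqref{star}, $h=h(M_l)$ satisfies
\[
\sum_{j\in S}\{h_j^2+\rho(M_l+h_j)\}\le Csb^2.
\]
Some summand is at most $Cb^2$, which proves the claim.

\emph{Step 4: a quadratic approximation.} Now let $\delta=1/2$ and $n\ge C_0s^4\log p$. Put $\kappa=\mE\psi'(\ve_1)\in[c,1]$. Write $X_S^T\psi(\ve)=\|\psi(\ve)\|\,\omega$, where $\omega\sim N(0,I_s)$, and set
\[
\zeta=\kappa^{-1}\{\mE\psi^2(\ve_1)/n\}^{1/2}\omega,\qquad Q(h)=R(0)-\kappa\zeta^Th+\kappa\|h\|^2/2.
\]
The $\zeta_j$ are i.i.d.\ with variance at most $Cb^2$. With probability at least $0.99$, for all $h\in\mR^S$,
\begin{equation}\label{taylor}
|R(h)-Q(h)|\le C\Big(\frac{\sqrt s}n\|h\|+\frac s{\sqrt n}\|h\|^2+\|h\|^3\Big).
\end{equation}
This follows from Taylor's formula and Markov's inequality, applied to three second moments. The mean square of $\|\psi(\ve)\|/\sqrt n-\{\mE\psi^2(\ve_1)\}^{1/2}$ is at most $1/n$. The expected squared Frobenius norm of $\nabla^2_{SS}R(0)-\kappa I_s$ is at most $3s^2/n$. That of the centered empirical fourth moment tensor of $x_{i,S}$ is at most $105s^4/n$, which gives $n^{-1}\sum_i|x_i^Th|^3\le C\|h\|^3$.

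Since $3/\sqrt n\le b\le a\sqrt s$, for any fixed $K$ the right side of \eqref{taylor} is at most $b^2$ on $\|h\|\le Kb\sqrt s$, provided that $C_0$ is large.

Introduce the Moreau envelope $E(z)=\min_t\{\rho(t)+\kappa(t-z)^2/2\}$. It satisfies $E(z)\le z^2/2$, and $\sqrt E$ is $1$-Lipschitz. Replacing $R$ by $Q$ in the definition of $V$ gives
\[
\widetilde V(M)=R(0)-\kappa\|\zeta\|^2/2+\sum_{j\in S}E(M+\zeta_j).
\]

\emph{Step 5: induction on $l$.} Let $\bar E_l=\mE E(M_l+\zeta_1)$. Then $\bar E_0\le Cb^2$. Suppose that $\bar E_l\le Bb^2$ for a constant $B\ge1$ to be chosen. The constants $C$ below do not depend on $B$.

With probability at least $0.99$, we have $\|\zeta\|^2\le Csb^2$ and $\sum_jE(M+\zeta_j)\le CBsb^2$ for both $M=M_l$ and $M=M_{l+1}$. At these two points the minimizers defining $\widetilde V$ have norm at most $Cb\sqrt{Bs}$. By \eqref{taylor}, $V(M)\le\widetilde V(M)+b^2\le R(0)+CBsb^2$. So \eqref{star} gives $\|h(M)\|\le Cb\sqrt{Bs}$, and a second use of \eqref{taylor} yields $|V(M)-\widetilde V(M)|\le b^2$. If $l$ is good, it follows that
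\[
\sum_{j\in S}\{E(M_{l+1}+\zeta_j)-E(M_l+\zeta_j)\}\le Cb^2.
\]

The summands are i.i.d. As $|E(z+d)-E(z)|\le d\{2\sqrt{E(z)}+d\}$, their second moments are at most $CBb^4/s$. By Chebyshev's inequality, the sum is within $C\sqrt B\,b^2$ of its mean with probability at least $0.99$. All these events occur together with positive probability. Therefore
\[
\bar E_{l+1}\le\bar E_l+C\sqrt B\,b^2/s.
\]
After at most $s$ steps, $\bar E_l\le C(1+\sqrt B)b^2$. This is at most $Bb^2$ for a large constant $B$, so the induction closes. Finally, $E(M_l)\le2\bar E_l+2\mE\zeta_1^2\le Cb^2$, and the point $t$ attaining $E(M_l)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Increasing $b$ shrinks $\Theta(s,b,r)$ and preserves admissibility, so we may take $b=c_0\sqrt A\,a$. We choose $c_0$ small and then $C_0$ large. If the theorem fails, then (H) holds, because $1\le A\le\min(s,r)$. Lemma \ref{entry} gives $\sqrt A\ge c/c_0$, so $A$ is as large as we wish.

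Take $\bs=0$. We shall find a feasible $\xi$ with $F(\xi)<F(0)$, with probability greater than $1/2$.

\emph{The target.} Choose $Z$ at which the minimum in \eqref{A} is at least $A/2$, and write $m,\theta,\ell$ for the values at $Z$. Put $\gamma=A\ell/2\le m$ and
\[
v_i=\frac\gamma m\operatorname{sgn}(\ve_i)\min(|\ve_i|,Z).
\]
Since $\theta\ge1/(2s)$, the number $n\theta$ is large. So with probability at least $0.99$, the empirical version of $m$ lies in $[m/2,2m]$. Then
\[
\|v\|_1/n\ge\gamma/2-1,\qquad\|v\|/\sqrt n\le U_0:=\gamma\sqrt{2/\theta}.
\]
We have $L(\ve_i)-L(\ve_i-v_i)\ge|v_i|-1$, and $\gamma$ is large. As $L$ is $1$-Lipschitz,
\begin{equation}\label{gain}
\|v-X\xi\|/\sqrt n\le\gamma/8\quad\Longrightarrow\quad R(\xi)\le R(0)-\gamma/8.
\end{equation}

\emph{The greedy fit.} Among the columns with index above $s$, form $\lfloor p^{2/3}\rfloor$ disjoint blocks of size at least $p^{1/3}/2$. Put $T=c_0aU_0/\ell=c_0aA/\sqrt{2\theta}$. From $A/(2s)\le\theta\le1$,
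\[
b\sqrt{A/2}\le T\le b\sqrt s.
\]
Start with the residual $w=v$, and write $U=\|w\|/\sqrt n$. While $U>\gamma/8$, put $M=\min(aU/16,T)$. Since $A$ is large, $M\in[2C_2b,b\sqrt s]$. Lemma \ref{cheap} provides $t\in[M/2,2M]$ with $\rho(t)\le C_2b^2$. From a fresh block take a column satisfying \eqref{max}, give it coefficient $t$, and replace $w$ by $w-tX_j$. As $t\le aU/8$, the new value of $U$ satisfies
\[
U_{\rm new}^2\le U^2-taU+4t^2\le U^2-taU/2,\qquad\text{so}\qquad U_{\rm new}\le U-ta/4.
\]

There are at most $8U_0/(Ta)=8\ell/(c_0a^2)$ steps with $M=T$. Each other step multiplies $U$ by at most $1-a^2/128$, and $\log(8U_0/\gamma)\le C\ell$. The total number of steps is therefore
\[
k\le C\ell/(c_0a^2).
\]
Since $\ell\le\log(2es)\le\log p$, we have $k\le Cn/c_0\le\lfloor p^{2/3}\rfloor$. So there are enough blocks, and \eqref{max} holds at every step with probability at least $1-1/p$.

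\emph{Cost and feasibility.} The resulting $\xi$ has penalty at most $C_2b^2k\le Cc_0A\ell$. This is less than $\gamma/8$ for small $c_0$, so \eqref{gain} gives $F(\xi)<F(0)$. The coefficients sum to at most $4U_0/a$, and each is at most $2T$. Using $A/2\le r\sqrt{\theta/\ell}$,
\[
\|\xi\|^2\le8TU_0/a=4c_0A^2\ell/\theta\le16c_0r^2.
\]
Every nonzero coefficient is at least $b$, so $b^2\|\xi\|_0+4\|\xi\|^2\le80c_0r^2\le r^2$. Thus $\xi$ is feasible, and zero is not a minimizer. This contradicts (H).
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}(a)]
We may take $b=c_0a\sqrt s$. If the claim fails, then (H) holds for $\rho=\lambda|G^{-1}|$. By Lemma \ref{entry}, $\sqrt s\ge c/c_0$ is large. By \eqref{Ginv}, $\rho(t)\ge\lambda|t|$ for all $t$, and $\rho(t)\le\lambda b$ for $|t|\le b/2$.

Apply \eqref{add} at $\bs=0$, with $t$ a small multiple of $a$ and $j$ given by \eqref{max}. This yields $\lambda b\ge ca^2$. Lemma \ref{cheap} at $M=b\sqrt s$ yields $\lambda b\sqrt s/2\le C_2b^2$. Thus
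\begin{equation}\label{lam}
ca^2/b\le\lambda\le2C_2b/\sqrt s.
\end{equation}

We have $G'\ge g\ge1/2$ on $[\eta,\infty)$. Since $h_\tau'(w)\le1/(2\pi|w|)$, we also have $G'\le2$ on $[2\eta,\infty)$. Hence $\rho'\le2\lambda$ on $[\eta,\infty)$ and $\rho'\ge\lambda/2$ on $[2\eta,\infty)$. For $M\ge2\eta$, the first bound and \eqref{Ginv} give $\rho(M)-\rho(t)\le4\lambda|M-t|$ for every $t$.

Take $\bs=M\one$ with $M=Kb$, where $K\ge2$ is a constant, and let $h=h(M)$ be as in Lemma \ref{cheap}. With probability at least $0.99$, $\|\nabla_SR(0)\|\le C\sqrt{s/n}\le b$. Comparing $h$ with zero gives
\[
c_1\min(\|h\|^2,\|h\|)\le(b+4\lambda\sqrt s)\|h\|.
\]
So $\|h\|\le Cb$, with $C$ independent of $K$. Choose $K=C+2$. Then $\xi=M\one+h$ has $\xi_j\ge2\eta$ for all $j\in S$.

With $v=\psi(\ve-Xh)$, stationarity gives $X_j^Tv/n=\rho'(\xi_j)\ge\lambda/2$ for $j\in S$. By \eqref{lam}, $\lambda\sqrt s\ge ca/c_0\ge16a$. So by \eqref{decoy}, except with probability $2p^{-2}$,
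\[
X_0^Tv/n\ge\lambda\sqrt s/4-2a\ge\lambda\sqrt s/8.
\]
Take $t=\lambda\sqrt s/(32C_2)\le b/2$ in \eqref{add}. Then
\[
F(\xi+te_0)-F(\xi)\le\lambda\{b-\lambda s/(512C_2)\}<0,
\]
because $\lambda s\ge cb/c_0^2$. The vector $\xi+te_0$ is feasible and improves on every vector supported in $S$. This contradicts (H).
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{upper}]
We choose $D_1,D_2,D_3$ and then the constant in the sample size condition, in that order. The last choice makes $sa$ as small as we wish. Put $P=\lambda\eta=D_1D_2Aa^2$. Since $A\le s$, both $sP$ and $\lambda\sqrt s$ are small. We work on the event of Lemma \ref{design}. A minimizer exists by coercivity.

\emph{The oracle.} Let $\xi^o$ minimize the loss over $\mR^S$. With probability at least $1-C/p$,
\begin{equation}\label{oracle}
\|\xi^o-\bs\|_\infty\le Ca\le b/4,\qquad\|\nabla R(\xi^o-\bs)\|_\infty\le Ca.
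\end{equation}
To see the first bound, note that a $\chi^2$ tail bound and Lemma \ref{design}(d) give $\|\xi^o-\bs\|\le C\{(|S|+\log p)/n\}^{1/2}$. The distribution of $\Sigma_{SS}^{1/2}(\xi^o-\bs)_S$ is rotation invariant. So each coordinate of $\xi^o-\bs$ is at most $C\min\{1,(\log p/|S|)^{1/2}\}$ times this norm, with the stated probability.

For the second bound, write $X_j$, $j\notin S$, as a linear combination of the columns of $X_S$ plus a Gaussian vector independent of $(X_S,\ve)$. The first part is orthogonal to $\psi(y-X\xi^o)$, and a Gaussian tail bound handles the second.

Both $\bs$ and $\xi^o$ have support $S$ and norm at most $5r/12$. They are feasible under either constraint, by \eqref{Ginv} and $s\eta^2=D_2^2As^2a^2\le r^2/4$. Every feasible $\xi$ has norm at most $r$.

\emph{Reduction to $\rho_0$.} Put $\epsilon=\eta/(8p)$. As $\tau\to0$, we have $G(u)-u\to0$ uniformly on $|u|\ge\eta+\epsilon$, and $g(u)\to0$ uniformly on $|u|\le\eta-\epsilon$. For small $\tau$ the first fact gives $\rho\le\rho_0+\lambda\epsilon$.

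Setting $\beta_j$ to zero preserves feasibility and raises the loss by at most $2|G(\beta_j)|$. For small $\tau$ this is less than $\lambda|\beta_j|$ whenever $0<|\beta_j|\le\eta-\epsilon$. So a minimizer has no such coordinate, and $\rho(\xi_j)\ge\rho_0(\xi_j)-\lambda\epsilon$ at every minimizer.

Let $F_0$ be \eqref{F} with penalty $\rho_0$. Since $2p\lambda\epsilon=P/4$, it suffices to prove
\begin{equation}\label{goal}
F_0(\xi)\ge\min\{F_0(\xi^o),F_0(\bs)\}+P/2
\end{equation}
for every $\xi$ with $\|\xi\|\le r$ whose support is not $S$.

Let $\xi$ have $f$ nonzero entries outside $S$ and $q$ zero entries in $S$, so that $f+q\ge1$. For $\xi'\in\{\xi^o,\bs\}$ and $h=\xi-\xi'$,
\begin{equation}\label{pen}
\sum_j\{\rho_0(\xi_j)-\rho_0(\xi'_j)\}\ge\sum_{j\notin S}\rho_0(\xi_j)-qP-\lambda\|h_S\|_1.
\end{equation}
Put $x=fa^2$, and fix a small constant $c_2\le c_1/2$.

\emph{Case 1: $x\le c_2$.} Take $\xi'=\xi^o$. The gradient at $\xi^o$ vanishes on $S$. By Lemma \ref{design}(d), \eqref{oracle} and \eqref{pen},
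\[
F_0(\xi)-F_0(\xi^o)\ge c_1\min(\|h\|^2,\|h\|)-(Ca\sqrt f+\lambda\sqrt s)\|h\|+(f-q)P.
\]
We choose $c_2$ so that $Ca\sqrt f\le c_1/4$. If $\|h\|\ge1$, the right side is at least $c_1/2-sP\ge P/2$. If $\|h\|<1$, it is at least
\[
\tfrac12c_1\|h\|^2-C(f+D_1^2A)a^2+(f-q)P.
\]
Here $\|h\|^2\ge qb^2/2$ by \eqref{oracle}. For large $D_2$, the middle term is at most $(f+1)P/4$ in absolute value. For large $D_3$, we have $c_1b^2/4\ge2P$. The total is at least $qP+3fP/4-P/4\ge P/2$.

\emph{Case 2: $x>c_2$.} Take $\xi'=\bs$. Then $\|h\|_0\le2f$, so $a\|h\|_1\le\sqrt{2x}\,\|h\|$.

Fix $Z\ge1$ with $\theta(Z)\ge1/s$. If $|\ve_i|\le Z$, use
\[
L(\ve_i-v)-L(\ve_i)\ge|v|-3\max(|\ve_i|,1).
\]
If $|\ve_i|>Z$, use $L(\ve_i-v)-L(\ve_i)\ge-\psi(\ve_i)v$. By Chernoff's bound and $n\theta(Z)\ge n/s\ge C\log p$, the empirical version of $m(Z)$ is at most $2m(Z)$. In particular, at most $2n\theta(Z)$ errors exceed $Z$. Given $\ve$, a Gaussian tail bound then gives
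\[
\Big\|\frac1n\sum_{|\ve_i|>Z}\psi(\ve_i)x_i\Big\|_\infty\le C\sqrt{\theta(Z)}\,a.
\]
Thus, except with probability $Cp^{-2}$, for all $h$,
\begin{equation}\label{key}
R(h)-R(0)\ge\|X_Ih\|_1/n-Cm(Z)-C\sqrt{\theta(Z)}\,a\|h\|_1.
\end{equation}
We use one nonrandom $Z$ for each $f$, so a union bound costs at most $C/p$.

Let $Z_0$ be the smallest $Z\ge1$ with $\min\{s\theta,r\sqrt{\theta/\ell}\}\le A$. Since $A\ge1$, we have $\theta(Z_0)\ge1/s$. By \eqref{A} and continuity, $m(Z)\le A\ell(Z)$ for all $Z\le Z_0$. Let $Z_x$ satisfy $\theta(Z_x)=e^{-C_3x}$, where $C_3\ge8/\nu$ is a large constant, and take $Z=\min(Z_0,Z_x)$. Then $\ell(Z)\le Cx$ and $m(Z)\le CAx$. There are three possibilities for the last term of \eqref{key}.
\begin{itemize}
\item If $Z=Z_x$, then $C_3x\le\log s$, so $f\le\nu n/8$. The term is at most $C\sqrt x\,e^{-C_3x/2}\|h\|$. For large $C_3$, Lemma \ref{design}(e) bounds this by $\|X_Ih\|_1/(2n)$.
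\item If $Z=Z_0$ and $s\theta\le A$, the term is at most $\lambda\|h\|_1/8$ for large $D_1$.
\item If $Z=Z_0$ and $r\sqrt{\theta/\ell}\le A$, the term is at most $C\sqrt{\theta x}\,r\le CA\sqrt{\ell x}\le CAx$.
\end{itemize}
Combine these bounds with \eqref{pen} and $\rho_0(t)\ge P/2+\lambda|t|/2$ for $t\ne0$. This gives
\[
F_0(\xi)-F_0(\bs)\ge\Big\{\frac{\|X_Ih\|_1}{2n}+\frac{3\lambda}8\|h\|_1-\frac{3\lambda}2\|h_S\|_1\Big\}+\frac{fP}2-CAx-sP.
\]
By Lemma \ref{design}(c), $\|h_S\|_1\le C\sqrt s(\|X_Ih\|_1/n+a\|h\|_1)$. Since $\lambda\sqrt s$ and $a\sqrt s$ are small, the expression in braces is nonnegative. For large $D_2$ we have $CAx\le fP/4$. Finally, $f>c_2/a^2\ge4s+2$, so $fP/4-sP\ge P/2$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}(b)]
We follow the two cases above, with $F$ the hard-thresholded objective. Now $\lambda\eta=D^{3/2}a^2$ and $\lambda\sqrt s=\eta/\sqrt D$. By \eqref{oracle}, the nonzero entries of $\xi^o$ are at least $\eta$ in absolute value, so $F(\xi^o)$ is finite. Let $\xi$ have finite objective and support different from $S$.

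In Case 1, every false or missed variable has $|h_j|\ge\eta$, so $\|h\|\ge\eta\max(1,\sqrt f)$. For large $D$ this gives $Ca\sqrt f+\lambda\sqrt s\le\tfrac12c_1\min(\|h\|,1)$. Hence
\[
F(\xi)-F(\xi^o)\ge c_1\min(\|h\|^2,\|h\|)-(Ca\sqrt f+\lambda\sqrt s)\|h\|>0.
\]

In Case 2, use \eqref{key} with $\theta(Z)=1/s$. Then $m(Z)\le1+m_0$, and the last term is at most $\lambda\|h\|_1/8$ for large $D$. The false variables cost at least $\lambda\eta f/2+\lambda\|h_{S^c}\|_1/2$. The same expression in braces appears and is again nonnegative. Therefore
\[
F(\xi)-F(\bs)\ge D^{3/2}c_2/2-C(1+m_0)>0
\]
for large $D$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ag} Agiropoulos, C. (2026). The conjugate domain dichotomy: exact risk of M-estimators under infinite-variance noise in high dimensions. arXiv:2603.28359.
\bibitem{bc} Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 82--130.
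\bibitem{ffb} Fan, J., Fan, Y. and Barut, E. (2014). Adaptive robust variable selection. \emph{Ann. Statist.} 42, 324--351.
\bibitem{fl} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\bibitem{flv} Fan, Y. and Lv, J. (2013). Asymptotic equivalence of regularization methods in thresholded parameter space. \emph{J. Amer. Statist. Assoc.} 108, 1044--1061.
\bibitem{liu} Liu, B., Zhang, Q., Xue, L., Song, P. X.-K. and Kang, J. (2021). Robust high-dimensional regression with coefficient thresholding and its application to imaging data analysis. arXiv:2109.14856.
\bibitem{lw} Liu, Y. and Wu, Y. (2007). Variable selection via a combination of the $L_0$ and $L_1$ penalties. \emph{J. Comput. Graph. Statist.} 16, 782--798.
\bibitem{loh} Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45, 866--896.
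\bibitem{mz} Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.} 41, 3397--3415.
\bibitem{mbm} Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.
\bibitem{psz} Pan, X., Sun, Q. and Zhou, W.-X. (2021). Iteratively reweighted $\ell_1$-penalized robust regression. \emph{Electron. J. Stat.} 15, 3287--3348.
\bibitem{rw} Rockafellar, R. T. and Wets, R. J.-B. (1998). \emph{Variational Analysis}. Springer.
\bibitem{wai} Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55, 5728--5741.
\bibitem{wang} Wang, L. (2013). The $L_1$ penalized LAD estimator for high dimensional linear regression. \emph{J. Multivariate Anal.} 120, 135--151.
\bibitem{woj} Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.} 10, 1--13.
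\bibitem{zh} Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
\bibitem{zz} Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27, 576--593.
\bibitem{zwj} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11, 752--799.
\bibitem{zy} Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7, 2541--2563.
\end{thebibliography}

\end{document}
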